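# A CUTOFF-FREE PROOF OF THE DONOR APPROXIMATION BOUND FOR POTENTIAL OUTCOME DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A conditional outcome distribution can be estimated by weighting the outcomes of nearby units. The main theorem behind neighborhood-guided flow matching bounds the Wasserstein error of this estimate by a locality term and a sampling term. Its proof treats bounded and unbounded outcomes separately, and in the unbounded case it splits an integral at a tuned cutoff. We give one argument for both cases that needs no cutoff. The sampling error is controlled by the area under a standard-deviation curve. A single inequality bounds every horizontal slice of this area, and integrating the slice lengths gives exactly the original constants under the original assumptions. An optional refinement of the slicing gives a smaller moment constant, which is optimal within a factor of $\sqrt{\pi}$.

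## 1 INTRODUCTION

Borrowing outcomes from similar units is a basic way to estimate a conditional distribution (Stone, 1977). The borrowed outcomes, called donors, introduce two errors: their laws differ from the target, and there are only finitely many of them. Theorem 1 of Anonymous (2027) quantifies both errors in the Wasserstein distance $W_1$. It supplies the statistical guarantee for neighborhood-guided flow matching (NGFM).

The existing proof is elementary, but it has several branches. It passes through an intermediate mixture law and first settles bounded outcomes. For unbounded outcomes, it divides the line into a central interval and two tails and estimates these regions differently. It then sets aside a degenerate case and chooses the cutoff that balances the estimates.

This raises a question: *can one estimate cover the center, the tails, and the bounded case together?* It can, if we fix the size of the fluctuation and ask where it can occur. The empirical distribution function fluctuates appreciably at $y$ only if some donor has appreciable probability on both sides of $y$. A moment bound confines all such $y$ to an interval. Adding up the lengths of these intervals bounds the sampling error.

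We make two contributions. First, we prove the full theorem by this argument, with bounded outcomes appearing as the moment order $q=\infty$. The proof takes two paragraphs (Appendix A). Second, we use the same slices to determine the best moment constant up to an absolute factor. The first result does not depend on the second.

## 2 Related work

**Empirical measures on the line.** The distance $W_1$ equals the area between two distribution functions (Vallender, 1974). Combining this identity with a pointwise variance calculation is standard. For an i.i.d. sample it leads to the functional $J_1(F)=\int\sqrt{F(1-F)}$ (del Barrio et al., 1999; Bobkov & Ledoux, 2019). We retain both steps. Multiscale partitions give explicit i.i.d. bounds in every dimension, with considerably longer proofs (Fournier, 2023).

**Weighted conditional distributions.** Dombry et al. (2023, Proposition 1) obtain a locality term and an effective-sample-size term for general local weights. Their sampling coefficient is $J_1$ of the *target* law, which gives the bounded case when the target is bounded too. A moment version requires a further estimate of $J_1$, and moment assumptions on the donors do not make the target's $J_1$ finite. The simplest earlier proof of the full statement that we know is that of Anonymous (2027, Appendix B).

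**Level sets and moment inequalities.** Computing an area by horizontal slices is the layer-cake formula (Lieb & Loss, 2001). The corresponding passage between square-root tail integrals and quantile integrals is known (Dedecker & Merlevède, 2018, Remark 5.3). The factor $q/(q-2)$ also occurs in the classical comparison of the $L_{2,1}$ and $L_q$ norms (van der Vaart & Wellner, 1996, Section 2.9). We apply slicing directly to the standard deviation of the weighted estimator. Our refinement adapts the classical device of applying Cauchy–Schwarz or Hölder's inequality to a quantile integral (Hartley & David, 1954).

## 3 The Donor Law and Its Fluctuations

### 3.1 Target and donors

Fix a query $x$ and a treatment arm $a$. Let $P_a(\cdot\mid x')$ be the conditional law of the scalar potential outcome at $x'$, and write $P_a=P_a(\cdot\mid x)$. These laws have finite first moments.

Let $\mathcal G$ be a $\sigma$-field that determines a finite, nonempty set of donor covariates $X_j$, a metric $d$, and weights $w_j\ge0$ summing to one. Given $\mathcal G$, the outcomes $Y_j$ are independent and $Y_j\sim P_a(\cdot\mid X_j)$. The donor law, weighted radius, and effective donor count are

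$$
\widehat Q_a=\sum_j w_j\delta_{Y_j},\qquad \bar d_a=\sum_j w_j\,d(x,X_j),\qquad K_{\rm eff}=\Big(\sum_j w_j^2\Big)^{-1}.
$$

This is the setting of Anonymous (2027), where the weights are written $q_j$. All probabilities, variances, and norms $\|\cdot\|_q$ below are conditional on $\mathcal G$. Constants in the assumptions may depend on $\mathcal G$.

### 3.2 The fluctuation profile

**Distance as an area.** For laws $\mu,\nu$ on $\mathbb R$ with finite first moments and distribution functions $F_\mu,F_\nu$, the identity of Vallender (1974) states that

$$
W_1(\mu,\nu)=\int_{\mathbb R}|F_\mu(y)-F_\nu(y)|\,dy. \tag{1}
$$

We use no other property of $W_1$.

**Noise at a threshold.** Let $F$, $F_j$, and $\widehat F$ be the distribution functions of $P_a$, $P_a(\cdot\mid X_j)$, and $\widehat Q_a$. Then $\widehat F(y)=\sum_jw_j\mathbf 1\{Y_j\le y\}$ is a sum of independent terms. Define the *fluctuation profile* $s\ge0$ by

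$$
s(y)^2=K_{\rm eff}\operatorname{Var}\widehat F(y)=\sum_j K_{\rm eff}\,w_j^2\,F_j(y)\{1-F_j(y)\}. \tag{2}
$$

The coefficients $K_{\rm eff}w_j^2$ sum to one. Thus $s^2$ is an average of Bernoulli variances, and $s\le1/2$.

## 4 HOW FAR IS THE DONOR LAW FROM ITS TARGET?

Both results below bound the area under $s$. Their proofs are in Appendices A and B.

**One bound covers bounded and unbounded outcomes.** We use the convention $1/\infty=0$.

**Theorem 1** (Conditional donor approximation; Anonymous, 2027). *Let $2<q\le\infty$. Suppose there are constants $L_a$, $m$, and $R$ such that every donor satisfies*

$$
W_1\big(P_a(\cdot\mid X_j),P_a\big)\le L_a\,d(x,X_j),\qquad \|Y_j-m\|_q\le R.
$$

*Then*

$$
\mathbb E[W_1(\widehat Q_a,P_a)\mid\mathcal G]\le L_a\bar d_a+\frac{H}{\sqrt{K_{\rm eff}}},\qquad H=\frac{4^{1/q}R}{1-2/q}. \tag{3}
$$

This contains both parts of the original theorem. For outcomes in an interval of length $D$, take $q=\infty$, let $m$ be the midpoint, and set $R=D/2$. Then $H=D/2$. Under the moment bound $\mathbb E[|Y_j-m|^q\mid\mathcal G]\le M_q$, set $R=M_q^{1/q}$. Then $H=\frac{q}{q-2}(4M_q)^{1/q}$, which is the original $H_q$.

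**The slices share one moment bound.** The proof of Theorem 1 allows each slice to exhaust the moment bound by itself. Constraining the slices jointly improves the constant.

**Proposition 1** (A nearly optimal moment constant). *For $2<q<\infty$, Theorem 1 remains true with $H$ replaced by*

$$
H^\ast=\Big(\frac{q-1}{q-2}\Big)^{1-1/q}R. \tag{4}
$$

*For each such $q$, it becomes false with $H$ replaced by $\kappa H^\ast$ for any $\kappa<1/\sqrt\pi$.*

At $q=4$, the coefficient of $R$ falls from about $2.83$ to about $1.36$. As $q\downarrow2$, the best coefficient has order $(q-2)^{-1/2}$, whereas the original has order $(q-2)^{-1}$.

## 5 Which steps are removed?

Table 1 compares the two proofs of Theorem 1. Both use Eq. (1), the variance of a weighted sum, and a Markov-type inequality.

Table 1: **Steps in the two proofs.** The assumptions and resulting constants are the same.

| Task | Anonymous (2027, Appendix B) | Appendix A below |
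|---|---|---|
| Separate locality from noise | Intermediate law, convexity of $W_1$, triangle inequality for $W_1$ | One scalar inequality |
| Bound the sampling integral | Cutoff $h$, central estimate, two tail integrals | One slice bound, one integral |
| Obtain $H_q$ | Choose $h=(4M_q)^{1/q}$ and recombine | Value of that integral |
| Bounded outcomes | Separate estimate | Included as $q=\infty$ |
| $M_q=0$ | Separate case | Included as $R=0$ |

The constants agree because both proofs measure the same enclosing region. Viewed vertically, its boundary is $\min\{1/2,(R/|y-m|)^{q/2}\}$, which has three pieces and two corners to locate. Viewed horizontally, it has width $2Rt^{-2/q}$ at every height $0<t<1/2$. The bound $s\le1/2$ then serves only as a limit of integration.

## 6 Conclusion

The donor approximation theorem follows from a pointwise bias–variance inequality and a bound on the level sets of the fluctuation profile. This gives its bounded and unbounded forms together, with no parameter to tune. The same level sets also identify the correct dependence on the moment order.

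AI USE STATEMENT

This note and its proofs were written by an AI system. The proofs have not been checked by a proof assistant.

## A Proof of Theorem 1

Expectations are conditional on $\mathcal G$. Every exchange of integrals has a nonnegative integrand, so Tonelli's theorem applies.

**Reduction to an area.** The variable $\widehat F(y)$ has mean $\sum_jw_jF_j(y)$, and its mean absolute deviation is at most its standard deviation. Hence

$$
\mathbb E|\widehat F(y)-F(y)|\le\sum_jw_j|F_j(y)-F(y)|+\frac{s(y)}{\sqrt{K_{\rm eff}}}.
$$

Integrating over $y$ and using Eq. (1) gives

$$
\mathbb E\,W_1(\widehat Q_a,P_a)\le L_a\bar d_a+\frac1{\sqrt{K_{\rm eff}}}\int_{\mathbb R}s(y)\,dy. \tag{5}
$$

**Slicing the area.** Suppose $s(y)>t>0$. By Eq. (2), some donor has $F_j(y)\{1-F_j(y)\}>t^2$, so both $\{Y_j\le y\}$ and $\{Y_j>y\}$ have probability greater than $t^2$. On one of these events, $|Y_j-m|\ge|y-m|$: take the first if $y<m$ and the second otherwise. Therefore, for finite or infinite $q$,

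$$
R\ge\|Y_j-m\|_q\ge|y-m|\,t^{2/q}.
$$

The slice $\{y:s(y)>t\}$ thus has Lebesgue measure at most $2Rt^{-2/q}$. Since $s\le1/2$,

$$
\int_{\mathbb R}s(y)\,dy=\int_0^{1/2}\big|\{s>t\}\big|\,dt\le\int_0^{1/2}2Rt^{-2/q}\,dt=\frac{4^{1/q}R}{1-2/q}=H.\qquad\blacksquare
$$

## B Proof of Proposition 1

Translate the outcomes so that $m=0$, and put $c=(q-1)/(q-2)$.

**Upper bound.** The product $F_j(y)\{1-F_j(y)\}$ is at most $\Pr(Y_j>y)$ for $y\ge0$ and at most $\Pr(Y_j\le y)$ for $y<0$. Its integral against $q|y|^{q-1}$ is therefore at most $\mathbb E|Y_j|^q\le R^q$. By Eq. (2), the same holds for $s^2$.

Write $|\{s>t\}|=2\ell(t)$. Because $q|y|^{q-1}$ increases with $|y|$, its integral over a set of measure $2\ell$ is at least its integral over $[-\ell,\ell]$, which is $2\ell^q$. Thus

$$
R^q\ge\int_{\mathbb R}q|y|^{q-1}s(y)^2\,dy=\int_0^{1/2}2t\int_{\{s>t\}}q|y|^{q-1}\,dy\,dt\ge\int_0^{1/2}4t\,\ell(t)^q\,dt.
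$$

Hölder's inequality, applied to the factors $(4t)^{1/q}\ell(t)$ and $(4t)^{-1/q}$, now gives

$$
\int_{\mathbb R}s=2\int_0^{1/2}\ell(t)\,dt\le2R\Big(\int_0^{1/2}(4t)^{-1/(q-1)}dt\Big)^{1-1/q}=2R\big(2^{-q/(q-1)}c\big)^{1-1/q}=H^\ast.
$$

Substitution in Eq. (5) proves the first claim.

**Lower bound.** Give $n$ donors equal weights. Let the donors and the target share the symmetric law with $\Pr(|Y|>y)=y^{-2(q-1)}$ for $y\ge1$. Then $K_{\rm eff}=n$, and the assumptions hold with $L_a=0$ and $R^q=\mathbb E|Y|^q=2c$.

The smaller of $F(y)$ and $1-F(y)$ equals $\frac12\min\{1,|y|^{-2(q-1)}\}$, and the larger is at least $\frac12$. Hence $s(y)\ge\frac12\min\{1,|y|^{1-q}\}$, which gives $\int s\ge c$.

For fixed $y$, the variables $\sqrt n\{\widehat F(y)-F(y)\}$ converge in law to $\mathcal N(0,s(y)^2)$. Their second moments are bounded, so their mean absolute values converge to $\sqrt{2/\pi}\,s(y)$. Equation (1) and Fatou's lemma yield

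$$
\liminf_{n\to\infty}\sqrt n\,\mathbb E\,W_1(\widehat Q_a,P_a)\ge\sqrt{2/\pi}\;c=\sqrt{2/\pi}\;2^{-1/q}H^\ast\ge\frac{H^\ast}{\sqrt\pi}.
$$

The bound with $\kappa H^\ast$ therefore fails for large $n$ whenever $\kappa<1/\sqrt\pi$. $\blacksquare$

## C Limitations

**Extent of the simplification.** The reduction to Eq. (5) is the classical one, written pointwise. For bounded outcomes alone, the earlier argument is already immediate from that reduction. The saving lies in the moment case and in proving the whole theorem at once.

**Scope of the guarantee.** As in the original theorem, the donors must retain their stated conditional laws and independence given $\mathcal G$. A metric trained on the same outcomes need not satisfy this. The passage from the donor law to a fitted flow uses a separate stability estimate in Anonymous (2027), which we neither use nor reprove.
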